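# The Square Root Comes Back: Tight Rates for Scale-Invariant Training of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-invariant optimizers such as KATE return the same linear predictor whatever units the features are measured in. We determine what this property costs. For logistic regression with $\mathbb E\|x\|^2\le1$, known methods reach gradient norm $\tilde O(T^{-1/2})$ from $T$ examples. We prove that every scale-invariant method has worst-case gradient norm $\Omega(T^{-1/4})$. Thus the exponent obtained for KATE on non-convex problems cannot be improved even on this convex problem. More precisely, when $\|x\|$ has a bounded moment of order $q\ge2$ and the dimension satisfies $T\le d\le e^T$, the optimal scale-invariant rate is $\Theta\big((\log d/T)^{(q-1)/(3q-2)}\big)$. A new algorithm attains it, also for non-convex losses. Test error pays a square root as well. With margin $\gamma$ in high dimension, the optimal scale-invariant error is $\Theta\big(\sqrt{\log d/(\gamma^2T)}\big)$, against $1/(\gamma^2T)$ for the Perceptron.

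## 1 Introduction

We study the training of a generalized linear model (GLM) from $T$ independent examples:
$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{(\varphi,x)\sim\mathcal D}\big[\varphi(x^\top w)\big].\tag{1}$$
Changing the units of a feature does not change the set of linear predictors, so it is natural to ask that it not change the result of training. Choudhury et al. (2024) achieve this by deleting the square root from the denominator of AdaGrad. With coordinate-wise operations, their method is
$$\text{KATE:}\quad w_{t+1}=w_t-\frac{\beta m_t}{b_t^2}g_t,\qquad b_t^2=\sum_{j=0}^t g_j^2,\qquad m_t^2=\eta b_t^2+\sum_{j=0}^t\frac{g_j^2}{b_j^2},\tag{2}$$
where $g_t$ is a stochastic gradient at $w_t$. For smooth non-convex objectives they obtain $\min_{t\le T}\mathbb E\|\nabla f(w_t)\|=\tilde O(T^{-1/4})$. The hidden factor is polynomial in $d$ and in the reciprocals of the entries of $g_0$.

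The exponent $1/4$ is optimal for general non-convex problems (Arjevani et al., 2023). However, the main example for the invariance of KATE is logistic regression. This problem is convex, and methods that are not invariant solve it at rate $\tilde O(T^{-1/2})$ in every dimension (Allen-Zhu, 2018; Foster et al., 2019). Can a scale-invariant method do the same? We show that it cannot, even with unlimited computation, and we find the best rate it can achieve.

### 1.1 Related Work

Scale-invariant online learning was developed by Ross et al. (2013), Orabona et al. (2015), Kotłowski (2017) and Kempka et al. (2019). The last of these works matches optimally tuned gradient descent up to logarithms, which suggests that invariance is nearly free. Its algorithms may inspect a feature vector before choosing the weights applied to it. An optimizer such as KATE or SANIA (Abdukhakimov et al., 2023) must instead return weights that are fixed before the test example arrives. Our results show that this difference changes the rate.

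Lower bounds derived from a symmetry of the learner are well known for rotations (Ng, 2004; Ghosh et al., 2026). Kotłowski (2017) gives a regret lower bound for the setting of invariance under all invertible linear maps. Larsson (2026) compares SGD with and without standardization when some features are rare. For the problems in Table 1, we know of no earlier lower bound that separates all scale-invariant methods from unrestricted ones.

Our instances hide large values in rare events. Carmon and Hinder (2024) use this device to lower bound function values when both the gradient scale and the distance to a solution are unknown; see also Cutkosky and Boahen (2017), Attia and Koren (2024), and Khaled and Jin (2024). Under a second moment bound, one event of probability $1/T$ changes the gradient by only $O(T^{-1/2})$. The new step is to force the method to fail on polynomially many such events at once.

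**Table 1.** Worst-case rates for logistic regression with $T^2\le d\le e^T$. Test errors are capped at a constant.

| Methods | Gradient norm, $\mathbb E\Vert x\Vert^2\le1$ | Gradient norm, $\Vert x\Vert\le1$ | Test error, margin $\gamma\le1/8$ |
|---|---|---|---|
| Unrestricted (Foster et al., 2019; Novikoff, 1962) | $\tilde O(T^{-1/2})$ | $\tilde O(T^{-1/2})$ | $O(1/(\gamma^2T))$ |
| KATE (Proposition 4.1) | $\Omega(1)$ | $\Omega(1)$ | $\Omega(1)$ |
| **Best scale-invariant (this work)** | $\Theta((\log d/T)^{1/4})$ | $\Theta((\log d/T)^{1/3})$ | $\Theta(\sqrt{\log d/(\gamma^2T)})$ |

### 1.2 Main Contribution

- **A lower bound for all scale-invariant methods.** We prove an $\Omega(T^{-1/4})$ bound for the best iterate on separable logistic regression in dimension $O(\sqrt T)$, and extend it to every moment order $q\ge2$ (Theorem 3.4).
- **A matching algorithm.** A randomized coordinate method attains the lower bound up to an absolute constant when $d\ge T$ (Theorem 3.5). Its guarantee is logarithmic in $d$ and does not involve $g_0$. KATE has no such guarantee (Proposition 4.1).
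- **The price in test error.** We determine the optimal scale-invariant error under a margin condition up to an absolute constant (Theorem 3.6). This criterion does not depend on the choice of units.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $a[k]$ for a coordinate, $e_k$ for a basis vector and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. Products, squares and quotients of vectors are coordinate-wise, and division by zero returns zero. For $q\in[2,\infty]$ we set
$$r:=\frac{q-1}{3q-2}\in\Big[\frac14,\frac13\Big],\qquad\text{so that}\qquad(1-2r)(1-1/q)=r.\tag{3}$$

## 2 Motivation and Design

**Generalized linear models.** In logistic regression we multiply each feature vector by its label and call the product $x$. Then $\varphi(z)=\log(1+e^{-z})$, and the test error is $\operatorname{err}(w):=\mathbb P(x^\top w\le0)$. For a positive diagonal matrix $V$, we write $V\mathcal D$ for the distribution obtained by replacing $x$ with $Vx$.

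**Scale-invariance.** We use the following class of methods.

> **Definition 2.1.** A *method* is a measurable map from $T$ examples, the exact vector $\nabla f(0)$ and a random seed to points $w_0,\dots,w_T$. It is *scale-invariant* if, for every positive diagonal $V$, multiplying all feature vectors and $\nabla f(0)$ by $V$ replaces each $w_t$ by $V^{-1}w_t$.

This covers KATE with $w_0=0$ and $\eta=c/(\nabla f(0))^2$ for any $c\ge0$ (Choudhury et al., 2024, Proposition 2.1). It allows mini-batches, function values, Hessians and repeated passes over the sample. It also covers dividing each feature by its empirical root mean square and then running any solver. Our upper bounds do not use $\nabla f(0)$.

**Design of the hard instances.** Index the features by $(i,j)\in[M]\times[J]$, and call $i$ the *group*. A hidden vector $\theta\in[J]^M$ marks feature $(i,\theta_i)$ as *genuine*. All other features are *decoys*. Given a distribution $Q$ on $\mathbb R^M$, a number $\lambda>0$ and a probability $p\le1/(2M)$, define the logistic problem $\mathcal D_\theta$ as follows.

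- With probability $1-Mp$, draw $a\sim Q$ and set $x[i,j]=a[i]$ for all $i,j$. This is a *base example*.
- For each $i$, with probability $p$, set $x=\lambda(\mathbf 1+2MJ\,\xi)$. The entries $\xi[i,j]$ with $j\ne\theta_i$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. All other entries of $\xi$ vanish. This is a *spike example of group $i$*.

The hard problem is $V\mathcal D_\theta$, where $V$ shrinks the decoys so that their spikes are harmless. The units of this problem reveal $\theta$. A scale-invariant method cannot use them, because it behaves exactly as it does on $\mathcal D_\theta$.

For a weight vector $w$, put $\omega[i]=\sum_jw[i,j]$ and $W=\sum_i\omega[i]$. Call group $i$ *active* if $|\omega[i]|\ge W/(2M)$. In particular, all groups are active when $W\le0$. Call group $i$ *found* if $\theta_i$ is the smallest maximizer of $j\mapsto|w[i,j]|$.

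> **Lemma 2.2 (Few groups are found).** Let $\theta$ be uniform, and let $w$ be one output of any method run on $\mathcal D_\theta$. For $k\in[M]$, the probability that at least $k$ groups are found is at most $\binom Mk(e^{Tp}/J)^k$.

> **Lemma 2.3 (Decoys cause errors).** If group $i$ is active and not found, a spike example of group $i$ satisfies $x^\top w\le0$ with probability at least $1/8$.

We will choose $Q$ so that leaving many groups inactive gives a gradient of order $M^{-1/2}$. Activating many groups causes errors with total probability about $M/T$. Under a second moment bound, these errors can carry a gradient of order $\sqrt{M/T}$. The two costs meet at $M=\sqrt T$.

**Design of the algorithm.** This construction suggests using as few features as possible. Algorithm 1 standardizes and truncates the features, and then changes one weight per step. It selects the coordinate at random, so that one sample can be reused in every step.

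> **Algorithm 1 (Softmax coordinate descent).**
> *Input:* $q$ and examples $(\varphi_i,x_i)_{i\le T}$, where $T=2n$.
>
> 1. Set $\rho=\log(dT)/n$. If $\rho>1$, return $0$. Otherwise set $K=\lceil\rho^{-2r}\rceil$ and $v_0=0$.
> 2. Compute $\sigma^2=\frac1n\sum_{i=n+1}^{2n}x_i^2$.
> 3. For any $x$, let $\tilde x[k]=x[k]/\sigma[k]$ if $|x[k]|\le\sigma[k]/\sqrt\rho$, and $\tilde x[k]=0$ otherwise. Put $\hat F(v)=\frac1n\sum_{i=1}^n\varphi_i(\tilde x_i^\top v)$.
> 4. For $t=0,\dots,K-1$, draw $s_t$ from $\mathcal S=\{\pm e_1,\dots,\pm e_d\}$, giving $s$ probability proportional to $\exp(-\frac nK\langle\nabla\hat F(v_t),s\rangle)$. Set $v_{t+1}=v_t+s_t/\sqrt K$.
> 5. Return $\hat w=v_{\hat t}/\sigma$, with $\hat t$ uniform on $\{0,\dots,K-1\}$.

Rescaling the data by $V$ multiplies $\sigma$ by $V$ and preserves each $\tilde x_i$, so the algorithm is scale-invariant. Step 4 is the exponential mechanism of McSherry and Talwar (2007). Mangold et al. (2023) use noisy greedy coordinate selection for private optimization.

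## 3 Complexity Analysis

### 3.1 Assumptions

> **Assumption 3.1 (Losses).** Almost surely, $\varphi\ge0$, $\varphi(0)\le1$, $|\varphi'|\le1$, and $\varphi'$ is $1$-Lipschitz.

> **Assumption 3.2 (Moments).** $(\mathbb E\|x\|^q)^{1/q}\le1$, where $q\in[2,\infty]$. For $q=\infty$ this means $\|x\|\le1$ almost surely.

The logistic loss satisfies Assumption 3.1, and so do many non-convex losses. Under both assumptions, $f$ is $1$-smooth, $\|\nabla f\|\le1$, $f(0)-\inf f\le1$, and stochastic gradients have variance at most $1$. These are the hypotheses of the stochastic theorem for KATE. For test error we use the usual margin condition.

> **Assumption 3.3 (Margin).** For some unit vector $u$, almost surely $\|x\|\le1$ and $u^\top x\ge\gamma>0$.

### 3.2 Main Results

Below, $T_0$, $c_0$ and $C$ are positive absolute constants.

**Gradient norm.** We begin with the lower bound.

> **Theorem 3.4.** Let $T\ge T_0$ and $q\in[2,\infty]$. Suppose that either
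>
> (a) $d\ge16\lceil T^{2r}\rceil$ and $\rho=1/T$, or
>
> (b) $T\le d\le e^T$ and $\rho=(\log d)/T$.
>
> For every scale-invariant method there is a finitely supported, linearly separable logistic problem on $\mathbb R^d$ that satisfies Assumption 3.2 and on which, with probability at least $1/2$,
> $$\min_{t\le T}\|\nabla f(w_t)\|\ge\frac{\rho^r}{300}.$$

> **Theorem 3.5.** Under Assumptions 3.1 and 3.2, for every $d$ and every even $T$, Algorithm 1 satisfies
> $$\mathbb E\|\nabla f(\hat w)\|\le68\left(\frac{2\log(dT)}T\right)^r.$$

**Discussion on Theorems 3.4 and 3.5.** For $T\le d\le e^T$ the two bounds agree up to an absolute constant. Ignoring logarithms, reaching gradient norm $\varepsilon$ takes $\varepsilon^{-3-1/(q-1)}$ examples. The lower bound uses a convex loss and the upper bound allows non-convex ones. Hence convexity does not improve the worst-case rate of scale-invariant methods on this class.

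The lower bound does not come from measuring the gradient in unnatural units. For $q=2$ and $d=16\lceil\sqrt T\rceil$, it holds, with constant $1/900$, on a problem where every feature has second moment exactly $1/d$ (Remark B.1). The instance in part (a) has rational probabilities, so it is also a uniformly sampled finite sum. As in Arjevani et al. (2023), the instance and its dimension depend on $T$.

**Comparison with prior work.** Consider a convex function that attains its minimum and whose smoothness constant, initial gap and gradient variance are $O(1)$. Foster et al. (2019, Section 3) reach expected gradient norm $\varepsilon$ with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ stochastic gradients.

For logistic regression, apply their result to $h(w)=f(w)+\frac{\varepsilon^2}2\|w\|^2$. Its minimizer has norm at most $\sqrt2/\varepsilon$, so strong convexity gives $\|\nabla f(w)\|\le2\|\nabla h(w)\|+\sqrt2\,\varepsilon$. This yields the first row of Table 1. For $q=2$, invariance therefore squares the sample complexity, up to logarithms.

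On this class of GLMs, Theorem 3.5 removes the polynomial dependence on $d$ and all dependence on $g_0$ from the guarantee for KATE. It also improves the exponent when $q>2$. In exchange, Algorithm 1 stores the sample and takes $O(KTd)$ operations.

**Test error.** The same construction, with a different $Q$, settles the margin setting.

> **Theorem 3.6.** (a) Let $T\ge T_0$, $T^2\le d\le e^T$ and $\gamma\le1/8$. For every scale-invariant method there is a problem satisfying Assumption 3.3 on which, with probability at least $1/2$,
> $$\min_{t\le T}\operatorname{err}(w_t)\ge c_0\min\left\{1,\sqrt{\frac{\log d}{\gamma^2T}}\right\}.$$
> (b) For all $d$, $\gamma$ and $T\ge2$, there is a polynomial-time scale-invariant method that, under Assumption 3.3, satisfies
> $$\mathbb E\operatorname{err}(\hat w)\le C\sqrt{\frac{\log(dT)}{\gamma^2T}}.$$

**Discussion on Theorem 3.6.** The Perceptron makes at most $\gamma^{-2}$ mistakes (Novikoff, 1962). A uniformly chosen iterate therefore has expected error at most $1/(\gamma^2T)$.

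Invariant learners that inspect the test features also achieve a fast rate. Apply Theorem 3.1 of Kempka et al. (2019), with their parameter set to $1/d$, to the hinge loss on the $N$ rounds with mistakes. It gives $N=O(\gamma^{-1}\sqrt N\log(dN/\gamma))$, so $N=\tilde O(\gamma^{-2})$. The square root thus arises only when we require both invariance and a fixed weight vector.

**Proof technique.** On separable data, the gradients of different examples cannot cancel along the separating direction (Lemma A.1). This turns the errors in Lemma 2.3 into a gradient lower bound. For Theorem 3.5, a fresh batch in each step would use about $\varepsilon^{-4}$ examples for every $q$. To reuse the sample, we adapt the average leave-one-out KL stability of Feldman and Steinke (2018) to softmax selection. This needs only second moments of the standardized features.

## 4 An Example for KATE

KATE has the optimal exponent for $q=2$, but the dimension factor in its guarantee cannot be removed.

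> **Proposition 4.1.** Let $T\ge1$ and $d=2T+1$. There is a logistic problem satisfying Assumption 3.3 with $\gamma=1/2$ and having the following property. Run (2) from $w_0=0$, with one example per step, any $\beta>0$, and $\eta=c/(\nabla f(0))^2$ for any $c\ge0$. With probability at least $1/2$, every $t\le T$ satisfies
> $$\operatorname{err}(w_t)\ge\frac18\qquad\text{and}\qquad\|\nabla f(w_t)\|\ge\frac1{32}.$$

On the same problem, the Perceptron makes at most four mistakes and Algorithm 1 has expected gradient norm $\tilde O(T^{-1/3})$.

# Supplementary Material

## A Technical Lemmas

> **Lemma A.1.** In logistic regression, if a unit vector $u$ has $u^\top x\ge0$ almost surely, then
> $$\|\nabla f(w)\|\ge\tfrac12\,\mathbb E\big[u^\top x\;1\{x^\top w\le0\}\big].$$

*Proof.* We have $-u^\top\nabla f(w)=\mathbb E[u^\top x/(1+e^{x^\top w})]$. The integrand is nonnegative, and its denominator is at most $2$ when $x^\top w\le0$. ∎

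> **Lemma A.2.** Let $\pi,\pi'$ be distributions on a finite set of size $N$, and let $Y$ be a real function on that set.
>
> (i) $|\mathbb E_\pi Y-\mathbb E_{\pi'}Y|^2\le2(\mathbb E_\pi Y^2+\mathbb E_{\pi'}Y^2)\,\mathrm{KL}(\pi\|\pi')$.
>
> (ii) If $\pi'\propto\pi e^Y$ and $|Y|\le1$, then $\mathrm{KL}(\pi\|\pi')\le\mathbb E_\pi Y^2$.
>
> (iii) If $\pi\propto e^{\alpha Y}$ with $\alpha>0$, then $\mathbb E_\pi Y\ge\max Y-(\log N)/\alpha$.

*Proof.* For (i), factor $\pi-\pi'=(\sqrt\pi+\sqrt{\pi'})(\sqrt\pi-\sqrt{\pi'})$. Then use Cauchy–Schwarz and the standard bound $\sum(\sqrt\pi-\sqrt{\pi'})^2\le\mathrm{KL}(\pi\|\pi')$. In (ii), the divergence equals $\log\mathbb E_\pi e^Y-\mathbb E_\pi Y$, and $e^Y\le1+Y+Y^2$. In (iii), $\alpha\mathbb E_\pi Y$ equals $\log\sum e^{\alpha Y}$ minus the entropy of $\pi$, which is at most $\log N$. ∎

> **Lemma A.3 (Relative deviations).** Let a class of sets have shatter coefficient $S(\cdot)$, and let $\hat{\mathbb P}$ be the empirical measure of $T$ independent points. With probability at least $1-\delta$, every set $A$ in the class satisfies
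> $$\mathbb P(A)\le2\hat{\mathbb P}(A)+\frac4T\log\frac{4S(2T)}\delta.$$

*Proof.* Put $a=\frac1T\log(4S(2T)/\delta)$. The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives $\mathbb P(A)-\hat{\mathbb P}(A)\le2\sqrt{a\,\mathbb P(A)}$ for all $A$ with the stated probability. The right side is at most $\mathbb P(A)/2+2a$. ∎

The next two lemmas concern Algorithm 1, with $\rho\le1$ and under the assumptions of Theorem 3.5. Here $(\varphi,x)$ denotes a fresh example. For fixed $\sigma$, put $F(v)=\mathbb E\,\varphi(\tilde x^\top v)$.

> **Lemma A.4 (Empirical scales).** With probability at least $1-1/T$, the vector $\sigma$ satisfies, for all $k$,
> $$\mathbb E\,\tilde x[k]^2\le4\qquad\text{and}\qquad\mathbb P\big(|x[k]|>\sigma[k]/\sqrt\rho\big)\le4\rho.\tag{4}$$

*Proof.* Fix $k$. Let $\psi(y)=\mathbb E\min\{\rho\,x[k]^2/y^2,1\}$ for $y>0$, and let $\psi(0)=\mathbb P(x[k]\ne0)$. This function is continuous, nonincreasing and tends to zero. Both claims follow from $\psi(\sigma[k])\le4\rho$.

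If $\psi(0)\le4\rho$, this always holds. Otherwise choose $y>0$ with $\psi(y)=4\rho$. Failure implies $\sigma[k]<y$, and therefore
$$\sum_{i=n+1}^{2n}\min\{\rho\,x_i[k]^2/y^2,1\}\le n\rho\,\sigma[k]^2/y^2<n\rho.$$
The summands are independent, lie in $[0,1]$ and have total mean $4n\rho$. By the Chernoff bound, this event has probability at most $e^{-9n\rho/8}\le1/(dT)$. A union bound over $k$ finishes the proof. ∎

> **Lemma A.5 (Reusing the sample).** Fix $\sigma$ satisfying (4). Let $s\in\mathcal S$ be any function of the path $(s_0,\dots,s_{K-1})$. For every $t<K$,
> $$\big|\mathbb E\langle\nabla\hat F(v_t)-\nabla F(v_t),s\rangle\big|\le22/\sqrt K.$$

*Proof.* Put $\Lambda=\max_k\frac1n\sum_{i\le n}\tilde x_i[k]^2$. Since $\rho\,\tilde x[k]^2\in[0,1]$, we have
$$\mathbb Ee^{\rho\tilde x[k]^2}\le1+4(e-1)\rho\le e^{7\rho}.$$
Jensen's inequality gives $e^{n\rho\mathbb E\Lambda}\le de^{7n\rho}$, so $\mathbb E\Lambda\le8$.

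Given the sample, let $\Pi$ be the law of the path. Let $\Pi_i$ be its law when the term of example $i$ is deleted from the exponent in every step. At a point $v$, this deletion multiplies the weight of $s'\in\mathcal S$ by $e^{Y_i(s')}$, where
$$Y_i(s')=\tfrac1K\varphi_i'(\tilde x_i^\top v)\,\tilde x_i^\top s'.$$
Since $K\ge\rho^{-1/2}$, we have $|Y_i|\le1$. Also, $\frac1n\sum_iY_i(s')^2\le\Lambda/K^2$ for all $v$ and $s'$. Lemma A.2(ii) and the chain rule over the $K$ steps give
$$\frac1n\sum_i\mathbb E\,\mathrm{KL}(\Pi\|\Pi_i)\le\frac{\mathbb E\Lambda}K\le\frac8K.$$

Now set $D_i=\varphi_i'(\tilde x_i^\top v_t)\,\tilde x_i^\top s-\langle\nabla F(v_t),s\rangle$. Under $\Pi_i$ the path is independent of example $i$. Hence
$$\mathbb E\,\mathbb E_{\Pi_i}D_i=0\qquad\text{and}\qquad\mathbb E\,\mathbb E_{\Pi_i}D_i^2\le4.$$
By (4), $\|\nabla F\|_\infty\le2$. Thus $\frac1n\sum_iD_i^2\le2\Lambda+8$ on every path, which gives $\frac1n\sum_i\mathbb E\,\mathbb E_\Pi D_i^2\le24$. By Lemma A.2(i) and Cauchy–Schwarz,
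$$\Big|\frac1n\sum_i\mathbb E\,\mathbb E_\Pi D_i\Big|\le\sqrt{2(24+4)\cdot8/K}\le22/\sqrt K.\qquad∎$$

## B Proof of Main Results

In the lower bounds, $w_t$ denotes an output on $\mathcal D_\theta$. The output on $V\mathcal D_\theta$ is then $V^{-1}w_t$, and it gives the example $Vx$ the score $x^\top w_t$. If $d>MJ$, we append features that are identically zero. We take $T_0$ large enough wherever needed.

### B.1 Proof of Lemma 2.2

The spikes have mean zero, so $\nabla f(0)=-\frac12\mathbb Ex$ does not depend on $\theta$.

Fix a set $I$ of $k$ groups. Condition on the seed, the types of all $T$ examples and the base examples. Condition also on $\theta_i$ and the spike examples for all $i\notin I$. Let $N$ be the number of spike examples of groups in $I$. The vector $\hat\theta_I$ of smallest maximizers is now a function of these $N$ examples alone.

Let $R$ be the law these examples would have if all $J$ entries of $\xi$ in the relevant group were random. Their law given $\theta_I$ is $R$ conditioned on the genuine entry of $\xi$ being zero in each of them. That event has $R$-probability $2^{-N}$. Therefore the conditional probability that all groups in $I$ are found is at most
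$$J^{-k}\sum_{\theta_I\in[J]^I}2^N R(\hat\theta_I=\theta_I)=2^NJ^{-k}.$$
Finally, $N$ is binomial with parameters $T$ and $kp$, so $\mathbb E2^N=(1+kp)^T\le e^{kpT}$. Sum over $I$. ∎

### B.2 Proof of Lemma 2.3

Let $j\ne\theta_i$ be the smallest maximizer in group $i$. Since the group is active,
$$2MJ\,|w[i,j]|\ge2M|\omega[i]|\ge W.$$
With probability at least $1/4$, we have $\xi[i,j]\,w[i,j]=-|w[i,j]|$. The rest of $\xi^\top w$ is independent of this term and symmetric, so it is nonpositive with probability at least $1/2$. When both events occur, $x^\top w=\lambda(W+2MJ\,\xi^\top w)\le0$. ∎

### B.3 Proof of Theorem 3.4

**The instance.** Let $Q$ be uniform on the vectors
$$a_i=e_i-\frac1{2M}\mathbf 1,\qquad i\in[M].$$
They satisfy $\|a_i\|\le1$ and $\mathbf 1^\top a_i=1/2$. Put $P=Mp$ and $\lambda=P^{-1/q}/\sqrt M$. Let $V$ multiply genuine features by $1/2$ and decoys by $\tau=1/(20MJ^2)$.

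A base example has $\|Vx\|\le\frac12+\tau\sqrt J\le0.65$. A spike example has
$$\|Vx\|\le P^{-1/q}\Big(\tfrac12+\tau\sqrt J\,(1+2\sqrt MJ)\Big)\le0.65\,P^{-1/q}.$$
Spike examples have total probability $P$, so $(\mathbb E\|Vx\|^q)^{1/q}\le0.65\cdot2^{1/q}<1$. Thus $V\mathcal D_\theta$ satisfies Assumption 3.2. Let $f$ be its objective.

Let $u$ equal $1/\sqrt M$ on genuine features and zero elsewhere. Then $u^\top Vx=1/(4\sqrt M)$ on base examples and $u^\top Vx=P^{-1/q}/2$ on spike examples. In particular, the problem is separable.

**The gradient.** Apply Lemma A.1 at $V^{-1}w$, and consider a group $i$ that is not found.

- If $i$ is inactive, then $a_i^\top\omega=\omega[i]-W/(2M)<0$. This base example has probability at least $1/(2M)$, so it contributes at least $1/(16M^{3/2})$.
- If $i$ is active, Lemma 2.3 shows that its spike examples contribute at least $\frac12\cdot\frac p8\cdot\frac{P^{-1/q}}2=P^{1-1/q}/(32M)$.

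If fewer than $M/2$ groups are found, adding the contributions gives
$$\|\nabla f(V^{-1}w)\|\ge\frac1{64}\min\{M^{-1/2},P^{1-1/q}\}.\tag{5}$$
Suppose $e^{Tp}\le J$. By Lemma 2.2 with $k=\lceil M/2\rceil$, inequality (5) holds for all of $w_0,\dots,w_T$ except with probability
$$(T+1)\,(4e^{Tp}/J)^{M/2}.\tag{6}$$

**Part (a).** Take $M=\lceil T^{2r}\rceil$, $J=16$ and $p=1/(4T)$. Then $T^{2r-1}/4\le P\le1/2$. By (3), the minimum in (5) is at least $T^{-r}/4$. The quantity (6) is at most $(T+1)2^{-\sqrt T/2}\le1/2$.

**Part (b).** Take $M=\lceil16\rho^{-2r}\rceil$, $J=\lfloor d/M\rfloor$ and $p=\rho/34$. Since $\rho\le1$, we have $M\le17\rho^{-2r}$ and $\frac8{17}\rho^{1-2r}\le P\le\frac12$. By (3), the minimum in (5) is at least $\rho^r/\sqrt{17}$.

Moreover, $16\le M\le17d^{2/3}$, so $J\ge d^{1/3}/34$ and
$$4e^{Tp}/J\le136\,d^{1/34-1/3}\le d^{-1/4}.$$
Hence (6) is at most $(T+1)d^{-2}\le1/2$.

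In both parts the right side of (5) exceeds $\rho^r/300$. The failure probability is at most $1/2$ on average over $\theta$, and therefore for some fixed $\theta$. ∎

**Remark B.1.** In part (a), let $q=2$ and $d=16M$. Choose instead $V_{kk}=(d\,\mathbb E_{\mathcal D_\theta}x[k]^2)^{-1/2}$, so that every rescaled feature has second moment $1/d$. Under $\mathcal D_\theta$, all genuine features have the same second moment, which is at most $1/M+P\lambda^2=2/M$. Their common multiplier is thus at least $1/\sqrt{32}>1/6$, in place of $1/2$. This weakens (5) by a factor of at most $3$.

### B.4 Proof of Theorem 3.5

If $\rho>1$, the claim follows from $\|\nabla f\|\le1$. Otherwise $K\le2\rho^{-2r}$. Fix $\sigma$ satisfying (4).

**The truncated problem.** By (4), $F(v+hs)\le F(v)+h\langle\nabla F(v),s\rangle+2h^2$ for $s\in\mathcal S$. Summing with $h=K^{-1/2}$, and using $F(0)\le1$ and $F\ge0$, gives
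$$\frac1K\sum_{t<K}\langle-\nabla F(v_t),s_t\rangle\le\frac3{\sqrt K}.$$
We apply, in order, Lemma A.5 with $s$ a maximizer of $\langle\nabla F(v_t),\cdot\rangle$, then Lemma A.2(iii), then Lemma A.5 with $s=s_t$. Since $\log(2d)\le n\rho$,
$$\begin{aligned}
\mathbb E\|\nabla F(v_t)\|_\infty&\le\mathbb E\|\nabla\hat F(v_t)\|_\infty+22/\sqrt K\\
&\le\mathbb E\langle-\nabla\hat F(v_t),s_t\rangle+K\rho+22/\sqrt K\\
&\le\mathbb E\langle-\nabla F(v_t),s_t\rangle+K\rho+44/\sqrt K.
\end{aligned}$$
Averaging over $t$ and using $1-2r\ge r$, we obtain
$$\mathbb E\|\nabla F(v_{\hat t})\|_\infty\le47/\sqrt K+K\rho\le49\rho^r.\tag{7}$$

**Removing the truncation.** Let $\bar x=\sigma\tilde x$, which is $x$ with its large entries set to zero. Then $\bar x^\top\hat w=\tilde x^\top v_{\hat t}$. Taking expectations over a fresh example only,
$$\nabla f(\hat w)=\sigma\nabla F(v_{\hat t})+\mathbb E\big[\varphi'(\bar x^\top\hat w)(x-\bar x)\big]+\mathbb E\big[(\varphi'(x^\top\hat w)-\varphi'(\bar x^\top\hat w))\,x\big].$$

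- By (7), the first term has expected norm at most $49\rho^r\|\sigma\|$.
- By (4) and Cauchy–Schwarz, coordinate $k$ of the second term has magnitude at most $\sqrt{4\rho\,\mathbb Ex[k]^2}$. Its norm is therefore at most $2\sqrt\rho\le2\rho^r$.
- The integrand of the third term vanishes unless a coordinate in the support of $\hat w$ is truncated. There are at most $K$ such coordinates, so this event has probability at most $4K\rho$. By Hölder's inequality and (3), the term has norm at most $2(4K\rho)^{1-1/q}\le16\rho^r$.

Finally, average over $\sigma$ and use $\mathbb E\|\sigma\|\le1$. The event that (4) fails contributes at most $1/T\le\rho^r$. The total is $68\rho^r$. ∎

### B.5 Proof of Theorem 3.6

**Part (a): the instance.** Put $\rho=(\log d)/T$, $\lambda=1$, and
$$M=\Big\lceil\frac{1024}\rho\Big\rceil,\quad J=\Big\lfloor\frac dM\Big\rfloor,\quad p=\frac1{2M},\quad\varepsilon=\min\Big\{\frac1{16},\frac1{8\gamma\sqrt M}\Big\},\quad B=\varepsilon M.$$
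Then $\varepsilon\ge M^{-1/2}$ and $B\ge32$.

Draw a uniform permutation $\pi$ of $[M]$, and set $\zeta[i]=\pm B/\pi(i)$ with independent uniform signs. Note that $\|\zeta\|^2\le2B^2$. Let $a=\mathbf 1+\zeta$ if $\mathbf 1^\top\zeta\ge-M/2$, and let $a=\mathbf 1$ otherwise. Take $Q$ to be the law of $a$. By Hoeffding's inequality and $\varepsilon\le1/16$, the second case has probability at most
$$e^{-1/(16\varepsilon^2)}\le e^{-1/\varepsilon}\le\varepsilon/72.\tag{8}$$

The genuine part of every example has norm at most $\sqrt M+\sqrt2B$ and coordinate sum at least $M/2$. Let $V$ multiply genuine features by $1/(2\sqrt M+2B)$. Let it multiply decoys by a number so small that $\|Vx\|\le1$ on the finite support. With $u$ as in Section B.3,
$$u^\top Vx\ge\frac1{4(1+\varepsilon\sqrt M)}\ge\frac1{4+1/(2\gamma)}\ge\gamma.$$
Thus Assumption 3.3 holds.

**Few groups are found.** Take $k=\lceil B/8\rceil\ge4$. We have $M/k\le8\sqrt M$, $M\le1025\sqrt d$, $J\ge\sqrt d/2050$ and $e^{Tp}\le d^{1/2048}$. The bound in Lemma 2.2 is therefore at most
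$$\big(8e\sqrt M\,e^{Tp}/J\big)^k\le(d^{-1/5})^4.$$
Since $T+1\le2\sqrt d$, there is a $\theta$ for which, with probability at least $1/2$, every output has fewer than $B/8$ found groups. Fix such an output $w$.

**Case 1: more than $B/4$ groups are active.** At least $B/8$ groups are active and not found. By Lemma 2.3,
$$\operatorname{err}(w)\ge\frac B8\cdot\frac p8=\frac\varepsilon{128}.$$

**Case 2: at most $B/4$ groups are active.** Some group is inactive, so $W>0$, and we may normalize $W=1$. Then $\|\omega\|_1\ge1$. Inactive groups contribute at most $1/2$ to this norm. Active groups with $|\omega[i]|<1/B$ contribute at most $1/4$. Hence groups with $|\omega[i]|\ge1/B$ contribute at least $1/4$.

Let $k_i=\min\{M,\lfloor B|\omega[i]|\rfloor\}$ and $Z=\sum_i1\{\pi(i)\le k_i\}$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$\mu:=\mathbb EZ\ge\min\{1,B/(8M)\}=\varepsilon/8.$$
For $i\ne j$ with $k_i\le k_j$, both events in the sum occur with probability
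$$\frac{k_i(k_j-1)}{M(M-1)}\le\frac{k_ik_j}{M^2}.$$
So $\mathbb EZ^2\le\mu+\mu^2$, and $\mathbb P(Z>0)\ge\mu/(1+\mu)\ge\varepsilon/9$.

Fix $\pi$ with $Z>0$. Then $|\omega[i]\zeta[i]|\ge1$ for some $i$. With probability at least $1/4$ over the signs, this term is negative and the other terms of $\omega^\top\zeta$ have nonpositive sum. Therefore $\omega^\top(\mathbf 1+\zeta)\le0$ with probability at least $\varepsilon/36$. Subtracting (8), and recalling that base examples have probability $1/2$, we get $\operatorname{err}(w)\ge\varepsilon/144$.

Since $M\le1025/\rho$, the two cases prove part (a).

**Part (b).** We use the Frank–Wolfe trade-off between accuracy and sparsity (Shalev-Shwartz et al., 2010). Put $\rho=\log(dT)/T$. We may assume $\sqrt\rho\le\gamma$, since otherwise the claim is trivial. Let $K=\lceil1/(\gamma\sqrt\rho)\rceil=O(T)$, and define
$$\sigma^2=\frac1T\sum_ix_i^2,\qquad z_i=x_i/\sigma,\qquad G(v)=\frac1T\sum_i\max\{0,1-z_i^\top v\}^2.$$
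The point $v^*=\sigma u/\gamma$ satisfies $G(v^*)=0$ and $\|v^*\|_1\le\|\sigma\|/\gamma\le1/\gamma$. Each coordinate of the $z_i$ has empirical second moment at most $1$, so
$$G(v+h)\le G(v)+\langle\nabla G(v),h\rangle+\|h\|_1^2.$$

Start at $v_0=0$. Choose $s_t\in\mathcal S$ minimizing $\langle\nabla G(v_t),s\rangle$, breaking ties in a fixed order. Set $v_{t+1}=(1-\alpha_t)v_t+\alpha_ts_t/\gamma$ with $\alpha_t=2/(t+2)$. By convexity,
$$G(v_{t+1})\le(1-\alpha_t)G(v_t)+4\alpha_t^2/\gamma^2,$$
and induction gives $G(v_K)\le16/(\gamma^2(K+2))$.

Return $\hat w=v_K/\sigma$. This output is scale-invariant and $K$-sparse, and its training error is at most $G(v_K)$. By Sauer's lemma and a union over supports, the sets $\{x:x^\top w\le0\}$ with $K$-sparse $w$ have $S(2T)\le d^K(2T+1)^K$. Lemma A.3 with $\delta=1/T$ yields
$$\mathbb E\operatorname{err}(\hat w)\le\frac{32}{\gamma^2K}+O(K\rho)=O(\sqrt\rho/\gamma).\qquad∎$$

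### B.6 Proof of Proposition 4.1

Let $H=dT^{3/2}$. Under $\mathcal D$, let $x=\mathbf 1$ with probability $1/2$. Give each of the vectors $\mathbf 1\pm He_k$, for $2\le k\le d$, probability $1/(8T)$. For $V=\operatorname{diag}(1/2,\tau,\dots,\tau)$ with $\tau$ small, the problem $V\mathcal D$ satisfies Assumption 3.3 with $u=e_1$ and $\gamma=1/2$. By invariance, we may follow KATE on $\mathcal D$, where $\nabla f(0)=-\mathbf 1/2$ and $\eta=4c\mathbf 1$.

With probability $1/2$, the first example is $\mathbf 1$. On this event $b_0^2=\mathbf 1/4$ and $w_1=\delta\mathbf 1$, where $\delta=2\beta\sqrt{c+1}$. For every $t<T$ and every $k$,
$$|w_{t+1}[k]-w_t[k]|\le\frac{\beta m_t[k]}{b_t[k]}\le\beta\sqrt{4c+4(t+1)}\le\delta\sqrt T.$$
Hence $\mathbf 1^\top w_t\le H\delta$ for all $t\le T$.

At least $T$ coordinates $k\ge2$ equal $1$ in every training example. Their stochastic gradients are always negative, so $w_t[k]\ge\delta$ for $1\le t\le T$. For each such $k$, we therefore have $(\mathbf 1-He_k)^\top w_t\le0$. This gives $\operatorname{err}(w_t)\ge1/8$, and also $\operatorname{err}(w_0)=1$. By Lemma A.1, the gradient norm on $V\mathcal D$ is at least $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$. ∎
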